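# Clustering from Partial Points: Optimal List Decoding of Noisy Direct Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Goldenberg studied clustering in the Boolean hypercube when only a $\delta$ fraction of the points have correlation $\varepsilon$ with an unknown center and the rest are arbitrary. Their main theorem finds a list of centers that approximately covers every such cluster. They left open its extension to direct product decoding, where each point is defined on only $k$ of the $n$ coordinates.

We obtain this extension. Suppose that we may lose $\gamma$ in correlation and an $\eta$ fraction of each cluster, and put $\Lambda=\gamma^{-2}\log(1/\eta\delta)$. Whenever $k=n$ or $k\ge C\Lambda$, we find a covering list of size $2^{O(\Lambda)}$ in time $n\cdot 2^{O(\Lambda)}$. The case $k=n$ implies the theorem of Dinur and Goldenberg, with a smaller exponent and a two-sided guarantee for every center. The main tool is a local procedure, based on a perfect matching between subsets and sign patterns, that completes a partial point to a full one while nearly preserving its correlation with any fixed string.

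For $\varepsilon\le 1/2$ and small losses, both occurrences of $\Lambda$ are optimal up to a constant factor. Lists of size $2^{\Omega(\Lambda)}$ are needed even for full points, and lists of size $2^{\Omega(n)}$ are needed when $k$ is a small constant times $\Lambda$.

## 1 Introduction

Consider a table that assigns a string of $k$ bits to every $k$-subset of $[n]$. For some hidden $z\in\{-1,1\}^n$, a $\delta$ fraction of these strings have correlation at least $\varepsilon$ with the corresponding restriction of $z$. Nothing is assumed about the other strings, or about the positions of the errors in the good ones. We would like to find a string that explains the good entries almost as well as $z$ does.

**Definition 1.1.** A *partial point* is a string $x\in\{-1,1\}^{S(x)}$, where $S(x)\subseteq[n]$ is its *support*. A *$k$-table* is a nonempty multiset $X$ of partial points with supports of size $k$, in which all $k$-subsets of $[n]$ occur as supports equally often. For $z\in\mathbb R^n$ put
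$$\langle x,z\rangle=\frac1k\sum_{i\in S(x)}x_iz_i,\qquad C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}.$$
The set $C_\varepsilon(z)$ is the *cluster* of $z$. A string $z\in\{-1,1\}^n$ is a *$(\delta,\varepsilon)$-center* if $|C_\varepsilon(z)|\ge\delta|X|$.

An $n$-table is an arbitrary collection of points of the hypercube, which is the setting of Dinur and Goldenberg [DG13]. A $k$-table with one point per support is a received word of the direct product code.

Following [DG13], we write $A\subseteq_\eta B$ when $|A\setminus B|\le\eta|A|$. We call a list $L\subseteq\{-1,1\}^n$ *covering* if for every $(\delta,\varepsilon)$-center $z$ some $y\in L$ satisfies
$$C_\varepsilon(z)\subseteq_\eta C_{\varepsilon-\gamma}(y).$$
The main theorem of [DG13] finds a covering list when $k=n$. Its authors name the extension to direct product decoding as one of their main motivations, and leave it open [DG13, Section 1.3.1]. We solve this problem. The answer is governed by the quantity
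$$\Lambda=\frac{1}{\gamma^2}\log\frac{1}{\eta\delta}.$$

### 1.1 Upper Bounds

The algorithm of [DG13] guesses $z$ on a small random set of coordinates and uses the guess to decide which points belong to the cluster. When $n$ is much larger than $k$, almost every support misses that set. Moreover, the bits of a partial point may depend on its entire support, so a table need not arise by restricting full points to random sets.

Our first result shows that, as far as correlations are concerned, every table nevertheless behaves as if it arose in this way. Running times refer to the query model described in Section 2.

**Theorem 1.2 (Completion).** *Let $X$ be a $k$-table and let $1\le M\le k$ be an integer. There is a randomized algorithm that maps $x\in X$ to $\tilde x\in\{-1,1\}^n$ so that, for every $z\in[-1,1]^n$ and $0<t\le1$,*
$$\Pr\big[\,|\langle\tilde x,z\rangle-\langle x,z\rangle|>3t\,\big]\le 8e^{-t^2M/32}.$$
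*The probability is over a uniform $x\in X$ and the coins of the algorithm. The algorithm retains at most $M$ entries of $x$, and then produces each bit of $\tilde x$ separately in time $2^{O(M)}$.*

The algorithm knows nothing about $z$. Its error, of order $1/\sqrt M$, is the same as the error of sampling $M$ coordinates of a full point. This leads to our main theorem, whose formal version is Theorem 3.2.

**Theorem 1.3 (Main result, informal).** *Let $X$ be a $k$-table with $k=n$ or $k\ge C\Lambda$, where $C$ is an absolute constant. In time $n\cdot2^{O(\Lambda)}$ one can find a list $L\subseteq\{-1,1\}^n$ of size $2^{O(\Lambda)}$ for which, with high probability:*

- *All members of $L$ are $((1-\eta)\delta,\varepsilon-\gamma)$-centers.*
- *Every $(\delta,\varepsilon)$-center $z$ has a representative $y\in L$ with*
$$C_\varepsilon(z)\subseteq_\eta C_{\varepsilon-\gamma}(y)\subseteq_\eta C_{\varepsilon-2\gamma}(z).$$
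- *If $z$ is approximately maximal, then $C_\varepsilon(z)$ and $C_{\varepsilon-\gamma}(y)$ have a small symmetric difference.*

To compare with [DG13, Theorem 3.3], which has a single accuracy parameter $\tau$, take $\gamma=2\tau\varepsilon$ and $\eta=\tau$.

| | [DG13] | This paper |
|---|---|---|
| Entries needed per point | all $n$ | $O\big(\frac1{\tau^2\varepsilon^2}\log\frac1{\tau\delta}\big)$ |
| Exponent of the time and list size | $O\big(\frac1{\tau^2\varepsilon^2}\log\frac1{\tau^2\delta\varepsilon}\big)$ | $O\big(\frac1{\tau^2\varepsilon^2}\log\frac1{\tau\delta}\big)$ |
| Remaining factor in the time | $\mathrm{poly}(n,\lvert X\rvert)$ | $n\log^2(1/\zeta)$, for failure probability $\zeta$ |
| Fraction of a cluster missed | $3\tau/\delta$ | $\tau$ |
| Output cluster controlled from above | for maximal centers | for all centers |

Here is the idea behind Theorem 1.2. Take a random set $U$ of $M$ coordinates, and obtain from the table a string $f_T$ for every $T\subseteq U$. Whatever these $2^M$ strings are, they can be extended to $U$ so that the extensions are all different. The extension of $f_T$ for a random $T$ is then a uniformly random string, and so it is nearly orthogonal to any fixed $z$. Its correlation with $z$ inside $T$ must therefore be cancelled by the opposite correlation outside $T$. Negating the new bits transfers the correlation of $f_T$ to fresh random coordinates.

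Once the points have been completed, we obtain the list by enumerating short runs of the Perceptron algorithm.

### 1.2 Lower Bounds

We prove two unconditional lower bounds. They apply to every covering list, whether or not it has the other properties in Theorem 1.3. In both, $c=10^{-5}$, $\eta_0>0$ is a sufficiently small absolute constant, and
$$0<\varepsilon\le\tfrac12,\qquad 0<\gamma\le\tfrac{\varepsilon}{50},\qquad 0<\delta\le\tfrac14,\qquad 0<\eta\le\eta_0.\tag{1}$$

The first shows that the exponent in Theorem 1.3 is optimal, already for the problem of [DG13].

**Theorem 1.4.** *Assume (1). There is a set $X\subseteq\{-1,1\}^n$, with $n,|X|\le(1/\gamma\eta\delta)^{O(1)}$, for which every covering list has at least $2^{c\Lambda}$ members.*

The second shows that the requirement on $k$ is optimal.

**Theorem 1.5.** *Assume (1), and let $k$ be an integer with $2/\gamma^2\le k\le c\Lambda$. For every sufficiently large $n$ divisible by $8$ there is a $k$-table, with one point per support, for which every covering list has at least $e^{n/64}$ members.*

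The range of $k$ is nonempty because $\eta_0$ is small. Thus, as $k$ grows from $c\Lambda$ to $C\Lambda$, the necessary list size drops from exponential in $n$ to independent of $n$.

We leave two questions open. What are the optimal bounds as $\varepsilon$ approaches $1$? And is there an analogue of Theorem 1.3 for sparse families of supports, such as high dimensional expanders?

### 1.3 Related Work

#### 1.3.1 Upper Bounds

For full points in Euclidean space, algorithms that enumerate small subsets of the data appear in [BS00, BHPI02]. The closest later work is that of Diakonikolas, Kane and Manurangsi [DKM20]. They learn large-margin halfspaces agnostically by guessing the examples on which an online learner makes its mistakes. Our Algorithm 2 is an adaptation of their idea to the cube, with the classical Perceptron analysis [Nov62]. For $k=n$, the exponent $O(\Lambda)$ should be credited to that method. Applied directly to partial points, however, the Perceptron bound is $n/(k\gamma^2)$ updates, which gives a list exponential in $n/k$. Theorem 1.2 removes this dependence on $n$.

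The direct product decoders of [IJKW10], and those for sparse set systems in [DHKLT18, DHIP26], require the good tuples to be correct or nearly correct. Threshold direct product theorems [IJK09, Jut09] allow many errors within a tuple. They are stated for weakly verifiable puzzles, and their conclusion corresponds to finding a string correlated with $z$. Such a string need not cover the cluster of $z$. For example, if the good points are independent noisy copies of $z$ with correlation $\varepsilon$, a further such copy has correlation only about $\varepsilon^2$ with them. We know of no earlier decoder that covers the clusters of a table with a list of size polynomial in $1/\delta$, even for constant $\varepsilon,\gamma,\eta$.

Theorem 1.2 is close in spirit to the equivalence of adaptive and oblivious adversaries proved by Blanc and Valiant [BV24]. Their theorem handles arbitrary tests, at a polynomial cost in sample size. Ours handles linear tests, and gives a single efficiently samplable coupling with subgaussian error.

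The proof draws on two classical ideas. Through Hall's theorem, Lemma 3.1 is a form of Pajor's version of the Sauer–Shelah lemma [Paj85], and we prove it by linear algebra in the style of Frankl and Pach [FP83]. Splitting $U$ at random is the symmetrization device of empirical process theory, and the matching plays the role of the contraction principle [LT91].

#### 1.3.2 Lower Bounds

The hardness results of [DG13], and those of [DKM19, DKM20] for halfspaces, concern finding a single solution and rest on complexity assumptions. Lemma 5.1 of [DG13] gives an unconditional exponential bound for lists that approximate all clusters in symmetric difference. It does not apply to covering lists, since one center covers that whole example.

**Organization of the paper.** Section 2 fixes notation and the access model. Section 3 proves Theorems 1.2 and 1.3. Section 4 proves Theorems 1.4 and 1.5.

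## 2 Preliminaries

**Lemma 2.1 (Hoeffding [Hoe63]).** *Let $\bar\xi$ be the average of $m$ random variables in $[-1,1]$ that are either independent or sampled without replacement from a finite population. For $t>0$, each of the events $\bar\xi-\mathbb E\bar\xi\ge t$ and $\bar\xi-\mathbb E\bar\xi\le-t$ has probability at most $e^{-t^2m/2}$.*

We also use the usual consequence of Markov's inequality: if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2M/2}$ for all real $\lambda$, then $\Pr[|Y|>s]\le2e^{-s^2/(2M)}$.

**Notation.** Logarithms written $\log$ are to base $2$. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The restriction of $x$ to $T$ is $x_T$. Given a table $X$, two vectors $y,z\in[-1,1]^n$ are *$(t,\beta)$-close* if
$$\Pr_{x\in X}\big[\,|\langle x,y-z\rangle|>t\,\big]\le\beta.$$
This relation is symmetric, and both parameters add under the triangle inequality.

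**Access to the table.** For $T\subseteq[n]$ with $|T|\le k$, let $\mathcal D_T$ be the distribution of $x_T$, where $x$ is uniform among the points of $X$ with $T\subseteq S(x)$. A *query* returns a sample from $\mathcal D_T$ at cost $O(|T|+1)$. It amounts to one table lookup: choose a uniform $k$-set containing $T$, and read the bits in $T$ of a uniform point with that support. Arithmetic operations and elementary random choices have unit cost.

## 3 Upper Bounds: algorithms for partial points

### 3.1 Completing a Partial Point (Proof of Theorem 1.2)

The algorithm rests on the following lemma.

**Lemma 3.1.** *Let $|U|=M$, and let a string $f_R\in\{-1,1\}^R$ be given for every $R\subseteq U$. There is a bijection $W$ from the subsets of $U$ to $\{-1,1\}^U$ such that $W(R)_R=f_R$ for every $R$. It can be found in time $2^{O(M)}$.*

*Proof.* For $R\subseteq U$ define a function on $\{-1,1\}^U$ by
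$$p_R(w)=\prod_{i\in R}\big(1+f_R(i)\,w_i\big).$$
It is nonzero exactly when $w_R=f_R$. Its expansion consists of $\pm\prod_{i\in R}w_i$ and monomials indexed by proper subsets of $R$. The multilinear monomials are linearly independent, so by triangularity the functions $p_R$ are too.

The $2^M\times2^M$ matrix $(p_R(w))_{R,w}$ is therefore nonsingular. Any nonzero term in the expansion of its determinant gives the required bijection. One can be found by computing a perfect matching in the bipartite graph of nonzero entries. ∎

Fix a deterministic algorithm for Lemma 3.1, so that $W$ depends only on $U$ and the family $(f_R)_{R\subseteq U}$.

> **Algorithm 1: Match and Negate**
>
> **Input:** a point $x\in X$, an integer $M\le k$, and query access to $X$.
>
> 1. Draw $m\sim\mathrm{Bin}(M,1/2)$ and a uniform $m$-subset $T\subseteq S(x)$. Put $f=x_T$ and $\tilde x_T=f$.
> 2. If $m=M$, choose the remaining bits of $\tilde x$ by independent fair coins. Otherwise, independently for each $i\in[n]\setminus T$:
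>    - (a) Choose a uniform $M$-set $U\subseteq[n]$ containing $T\cup\{i\}$.
>    - (b) Put $f_T=f$, and draw $f_R\sim\mathcal D_R$ independently for every other $R\subseteq U$.
>    - (c) Compute the bijection $W$ for this family, and set $\tilde x_i=-W(T)_i$.

*Proof of Theorem 1.2.* The time bound follows from Lemma 3.1. Fix $z\in[-1,1]^n$. Let $h=\mathbb E[\tilde x\mid T,f]$, and define
$$a=\frac1m\sum_{i\in T}f_iz_i,\qquad b=\frac1{n-m}\sum_{i\notin T}h_iz_i,$$
where an empty average is $0$. Both are functions of $(T,f)$ with values in $[-1,1]$. The main step is to show that $a$ and $b$ are usually close.

*An auxiliary experiment.* Choose a uniform $M$-set $U\subseteq[n]$, draw $f_R\sim\mathcal D_R$ independently for all $R\subseteq U$, and compute $W$. Only then choose a uniformly random subset $T\subseteq U$, and put $m=|T|$, $f=f_T$ and $w=W(T)$. This experiment has three properties.

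1. The pair $(T,f)$ has the same distribution as in Algorithm 1. In both cases $|T|$ is binomial, $T$ is uniform among the subsets of $[n]$ of its size, and $f\sim\mathcal D_T$ given $T$. For the algorithm, this holds because all supports have size $k$ and occur equally often.
2. Given $(T,f)$, the set $U$ is a uniform $M$-set containing $T$. Given also $U$, the other strings $f_R$ are independent samples from their distributions $\mathcal D_R$. So if $m<M$ and $i\notin T$, then $i\in U$ with conditional probability $(M-m)/(n-m)$. Conditioning further on $i\in U$ gives exactly the distribution of Steps 2(a) and 2(b).
3. Given $U$, the string $w$ is uniform in $\{-1,1\}^U$, because $W$ is a bijection.

Let $Y=\sum_{i\in U}w_iz_i$ and $\bar Y=\mathbb E[Y\mid T,f]$. We have $w_T=f$. When $m<M$, property 2 gives $\mathbb E[w_i\mid T,f,\ i\in U]=-h_i$ for $i\notin T$. Hence
$$\bar Y=ma-(M-m)b.$$
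This also holds when $m=M$, since then $U=T$. Rearranging,
$$M(a-b)=2\bar Y-(2m-M)(a+b).\tag{2}$$

By Jensen's inequality and property 3,
$$\mathbb Ee^{\lambda\bar Y}\le\mathbb Ee^{\lambda Y}=\mathbb E\prod_{i\in U}\cosh(\lambda z_i)\le e^{\lambda^2M/2}.$$
The same bound holds for $2m-M$, which is a sum of $M$ fair signs. So the event
$$|\bar Y|\le tM/4\quad\text{and}\quad|2m-M|\le tM/4\tag{3}$$
fails with probability at most $4e^{-t^2M/32}$. This event depends only on $(T,f)$, so by property 1 the same bound holds in Algorithm 1.

*Back to the algorithm.* Under (3), equation (2) gives $|a-b|\le t$, and also $m\ge M/4$. Since $\langle h,z\rangle=\frac mna+(1-\frac mn)b$, it follows that
$$|\langle h,z\rangle-a|\le t.$$

Two sampling errors remain, and Lemma 2.1 bounds both. Given $x$ and any value $m\ge M/4$, the number $a$ averages a sample without replacement from the products $x_iz_i$, $i\in S(x)$. So $|a-\langle x,z\rangle|>t$ has conditional probability at most $2e^{-t^2M/8}$. Given $(T,f)$, the bits of $\tilde x$ are independent with means $h_i$. So $|\langle\tilde x,z\rangle-\langle h,z\rangle|>t$ has probability at most $2e^{-t^2n/2}$.

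As $n\ge M$, the three failure probabilities add up to at most $8e^{-t^2M/32}$. Outside these failures, $|\langle\tilde x,z\rangle-\langle x,z\rangle|\le3t$. ∎

### 3.2 Covering All Clusters: the list decoding regime

We use the notion of maximality from [DG13, Definition 3.2]. A center $z$ is *$\theta$-maximal* if every $y\in\{-1,1\}^n$ with $C_\varepsilon(z)\subseteq_\theta C_{(1-\theta)\varepsilon}(y)$ satisfies $|C_{(1-\theta)\varepsilon}(y)|<(1+\theta)|C_\varepsilon(z)|$.

**Theorem 3.2 (Formal version of Theorem 1.3).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta,\gamma\in(0,1]$ and $\eta,\zeta\in(0,1/2]$, and let $X$ be a $k$-table with $k\ge\min\{n,C\Lambda\}$. A randomized algorithm, running in time $n\,2^{O(\Lambda)}\log^2(1/\zeta)$, outputs a list $L\subseteq\{-1,1\}^n$ of size at most $2^{O(\Lambda)}\log(1/\zeta)$. With probability at least $1-\zeta$, all of the following hold.*

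1. *Every $y\in L$ is a $((1-\eta)\delta,\varepsilon-\gamma)$-center.*
2. *For every $(\delta,\varepsilon)$-center $z$, some $y\in L$ is $(\gamma,\eta\delta/4)$-close to $z$ and satisfies*
$$C_\varepsilon(z)\subseteq_\eta C_{\varepsilon-\gamma}(y)\subseteq_\eta C_{\varepsilon-2\gamma}(z).$$
3. *If in addition $z$ is $\theta$-maximal for some $\theta\ge\max\{\eta,\gamma/\varepsilon\}$, the same $y$ satisfies*
$$|C_\varepsilon(z)\,\triangle\,C_{\varepsilon-\gamma}(y)|<(\theta+2\eta)\,|C_\varepsilon(z)|.$$

For $\tau\le1/2$, the choice $k=n$, $\gamma=2\tau\varepsilon$, $\eta=\tau$, $\theta=3\tau/\delta$ and $\zeta=2^{-n}$ gives all three conclusions of [DG13, Theorem 3.3].

The next lemma handles one center at a time.

**Lemma 3.3.** *Let $0<t\le1$ and $0<\beta\le1/2$, and put*
$$M=\lceil32t^{-2}\ln(8/\beta)\rceil,\qquad D=\lceil t^{-2}\rceil,\qquad \ell=\big(8e\lceil1/\beta\rceil\big)^D.$$
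*If $k\ge M$, there is a randomized algorithm that runs in time $n\,2^{O(M)}$ and outputs at most $\ell$ strings in $\{-1,1\}^n$. For each fixed $z\in\{-1,1\}^n$, with probability at least $1/2$ one of these strings is $(8t,3\beta)$-close to $z$.*

*Proof of Theorem 3.2 using Lemma 3.3.* Put $t=\gamma/24$, $\rho=\eta\delta/4$ and $\beta=\rho/9$. Then $M$ and $\log\ell$ are $O(\Lambda)$. Choose $C$ so that $M\le C\Lambda$.

We first build a list $L'$ such that every string of the hypercube is $(\gamma,\rho)$-close to a member of $L'$. If $k<M$, the hypothesis forces $n=k<M$, and we take $L'=\{-1,1\}^n$.

Suppose that $k\ge M$. For the analysis, let $Z\subseteq\{-1,1\}^n$ be an inclusion-maximal set with no two members $(16t,6\beta)$-close. Any string is $(8t,3\beta)$-close to at most one member of $Z$. So a run of the algorithm of Lemma 3.3 succeeds for at most $\ell$ members of $Z$. In expectation it succeeds for at least $|Z|/2$ of them, and hence $|Z|\le2\ell$.

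Let $L'$ be the union of the outputs of $\lceil\log(4\ell/\zeta)\rceil$ independent runs. With probability at least $1-\zeta/2$, every member of $Z$ is $(8t,3\beta)$-close to a member of $L'$. By the maximality of $Z$, every string is then $(24t,9\beta)$-close, that is $(\gamma,\rho)$-close, to a member of $L'$.

Next we filter the list. Sample $O(\rho^{-2}\log(|L'|/\zeta))$ points of $X$, and use them to estimate $|C_{\varepsilon-\gamma}(y)|/|X|$ for every $y\in L'$. With probability at least $1-\zeta/2$ all the estimates are accurate to within $\rho$. Let $L$ consist of the strings whose estimate is at least $\delta-2\rho$. The bounds on the size and the time follow. From now on assume that both steps succeeded.

Every $y\in L$ has $|C_{\varepsilon-\gamma}(y)|\ge(\delta-3\rho)|X|\ge(1-\eta)\delta|X|$. This is Item 1.

Let $z$ be a $(\delta,\varepsilon)$-center, and let $y\in L'$ be $(\gamma,\rho)$-close to it. Write $A=C_\varepsilon(z)$ and $B=C_{\varepsilon-\gamma}(y)$. Closeness gives
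$$|A\setminus B|\le\rho|X|,\qquad|B\setminus C_{\varepsilon-2\gamma}(z)|\le\rho|X|.$$
In particular $|B|\ge(\delta-\rho)|X|$, so $y\in L$. Both $|A|$ and $|B|$ are at least $\delta|X|/2$, so $\rho|X|\le\eta\min\{|A|,|B|\}$. This proves Item 2.

For Item 3, the inequality $\theta\ge\gamma/\varepsilon$ gives $B\subseteq C_{(1-\theta)\varepsilon}(y)$. Since $\theta\ge\eta$, we get $A\subseteq_\theta C_{(1-\theta)\varepsilon}(y)$, and maximality gives $|B|<(1+\theta)|A|$. Therefore
$$|A\triangle B|=|B|-|A|+2|A\setminus B|<(\theta+2\eta)|A|.\qquad∎$$

It remains to prove the lemma. Let $\mathrm{clip}$ denote the map that replaces each coordinate of a vector by the nearest number in $[-1,1]$.

> **Algorithm 2: Complete and Enumerate**
>
> **Input:** query access to a $k$-table $X$.
>
> **Parameters:** $t,\beta,M,D$ as in Lemma 3.3, and $P=4D\lceil1/\beta\rceil$.
>
> 1. Generate $v_1,\dots,v_P\in\{-1,1\}^n$ by applying Algorithm 1 independently to $P$ independent uniform points of $X$.
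> 2. For every $\sigma\in\{-1,0,1\}^P$ with at most $D$ nonzero entries:
>    - (a) Put $u_0=0$ and $u_j=\mathrm{clip}(u_{j-1}+t\sigma_jv_j)$ for $j=1,\dots,P$. Let $u^\sigma=u_P$.
>    - (b) Output a string $y^\sigma\in\{-1,1\}^n$ with independent bits and $\mathbb Ey^\sigma=u^\sigma$.

*Proof of Lemma 3.3.* The number of sequences $\sigma$ is at most $2^D(eP/D)^D=\ell=2^{O(M)}$. Together with Theorem 1.2, this gives the bounds on the size and the time.

Fix $z$, and consider the sequence $\sigma$ defined by the following rule. If $|\langle v_j,z-u_{j-1}\rangle|>t$, let $\sigma_j$ be the sign of this inner product. Otherwise let $\sigma_j=0$. Clipping does not increase the distance to $z$, so whenever $\sigma_j\ne0$,
$$\|z-u_j\|^2\le\|z-u_{j-1}\|^2-2t\,|\langle v_j,z-u_{j-1}\rangle|+t^2\le\|z-u_{j-1}\|^2-t^2.$$
Since $\|z-u_0\|^2=1$, at most $D$ entries of $\sigma$ are nonzero. Replacing a suffix of $\sigma$ by zeros, we see that every intermediate vector $u_j$ of this run is among the vectors rounded in Step 2(b).

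For $u\in[-1,1]^n$ let
$$\mathrm{err}(u)=\Pr\big[\,|\langle\tilde x,z-u\rangle|>t\,\big],$$
where $\tilde x$ is a fresh completion of a uniform point. Since $v_j$ is independent of $u_{j-1}$,
$$\mathbb E\sum_{j=1}^P\mathrm{err}(u_{j-1})=\mathbb E\,\big|\{j:\sigma_j\ne0\}\big|\le D.$$
By Markov's inequality, the probability that all $P$ terms exceed $\beta$ is at most $D/(P\beta)\le1/4$.

Fix $v_1,\dots,v_P$ for which some intermediate vector $u$ has $\mathrm{err}(u)\le\beta$, and fix such a $u$. Apply Theorem 1.2 to the vector $(z-u)/2\in[-1,1]^n$ and a fresh pair $(x,\tilde x)$. It gives
$$\Pr\big[\,|\langle\tilde x,z-u\rangle-\langle x,z-u\rangle|>6t\,\big]\le8e^{-t^2M/32}\le\beta.$$
Hence $u$ is $(7t,2\beta)$-close to $z$.

Let $y$ be the rounding of $u$. For each $x\in X$, Lemma 2.1 gives
$$\Pr_y\big[\,|\langle x,y-u\rangle|>t\,\big]\le2e^{-t^2k/2}\le\beta/4.$$
By Markov's inequality, $y$ is $(t,\beta)$-close to $u$ with probability at least $3/4$. Altogether, some output is $(8t,3\beta)$-close to $z$ with probability at least $9/16$. ∎

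**Remark 3.4 (Locality).** Once the pairs $(T,f)$ have been drawn, Algorithms 1 and 2 treat each coordinate separately and with its own coins. The filtering step reads only $k\,2^{O(\Lambda)}\log(1/\zeta)$ coordinates. So each coordinate can be generated and stored when it is first requested. For constant $\zeta$, preprocessing then takes time $k\,2^{O(\Lambda)}$, after which the $i$-th bits of all members of $L$ are available in time $2^{O(\Lambda)}$. Neither bound depends on $n$ or $|X|$.

## 4 Bounding the List Size from Below

Throughout this section we assume (1). We say that $y$ *covers* $z$ if $C_\varepsilon(z)\subseteq_\eta C_{\varepsilon-\gamma}(y)$. In each proof we construct a family of centers of which any single string covers only a small fraction.

### 4.1 Full Points (Proof of Theorem 1.4)

*Proof.* Put
$$d=\Big\lfloor\frac1{(24\gamma)^2}\Big\rfloor,\qquad m=\Big\lfloor\frac d{100\eta\delta}\Big\rfloor,\qquad r=\lceil2\delta m\rceil,\qquad s=\max\{r,\lceil1/\gamma\rceil\}.$$
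Then $d\ge1$, $\gamma^{-2}\le1152d$, $m\ge d/(200\eta\delta)\ge d$ and $r\le m$.

There is a set $\Omega$ of size $O(m^2)$ with functions $b_1,\dots,b_m:\Omega\to\{-1,1\}$ that are unbiased and $4$-wise independent under the uniform distribution [ABI86]. Let the coordinates consist of $4s$ copies of $\Omega$, which we call tiles. Let $B$ be a union of $2s$ tiles. Let $A$ be a union of tiles outside $B$ whose density $\alpha=|A|/n$ lies in $[\varepsilon-3\gamma,\varepsilon-2\gamma]$. The set $X$ has two kinds of points.

- For $j\in[m]$, the point $x^j$ equals $1$ on $A$ and equals $b_j$ on every other tile.
- There are $r$ distinct *padding points*. Each equals $-1$ on exactly $s$ tiles of $B$ and equals $1$ everywhere else. There are enough such points, since $\binom{2s}s\ge r$.

Both $n$ and $|X|=m+r$ are at most $(1/\gamma\eta\delta)^{O(1)}$.

For any $y\in\{-1,1\}^n$ we have $\langle x^j,y\rangle\le\alpha+e_j$, where $e_j=\frac1n\sum_{i\notin A}x^j_iy_i$. The points $x^j$ are orthogonal outside $A$, so $\sum_je_j^2\le1$. Every $j$ in the set $H(y)=\{j:\langle x^j,y\rangle\ge\varepsilon-\gamma\}$ has $e_j\ge\gamma$. Therefore
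$$|H(y)|\le\gamma^{-2}\le1152d.\tag{4}$$

For a $d$-set $J\subseteq[m]$ put $G=\sum_{j\in J}b_j$. Let $z_J$ equal $1$ outside $B$, and equal $\mathrm{sign}(G)$ on every tile of $B$, with $\mathrm{sign}(0)=1$. Every padding point has correlation exactly $1/2$ with $z_J$, and $r/(m+r)\ge\delta$. So $z_J$ is a $(\delta,\varepsilon)$-center. By (4), and since $\eta_0$ is small,
$$\eta\,|C_\varepsilon(z_J)|\le\eta(r+1152d)\le\frac d{50}+1153\eta d\le\frac d{20}.\tag{5}$$

We next show that this cluster contains many points $x^j$ with $j\in J$. Put $c_j=\mathbb E_\Omega[b_j\,\mathrm{sign}(G)]$, so that $\langle x^j,z_J\rangle=\alpha+c_j/2$ and $\sum_jc_j^2\le1$. We have $\mathbb EG^2=d$ and $\mathbb EG^4\le3d^2$, so Hölder's inequality gives
$$\sum_{j\in J}c_j=\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}\ge\sqrt{d/3}.$$
Let $g$ be the number of $j\in J$ with $c_j\ge1/(4\sqrt d)$. By Cauchy–Schwarz the left side is at most $\sqrt d/4+\sqrt g$, so $g\ge d/10$. As $1/(4\sqrt d)\ge6\gamma$, these $g$ points lie in $C_\varepsilon(z_J)$.

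Together with (5), this shows that if $y$ covers $z_J$ then $|J\cap H(y)|\ge q:=\lceil d/20\rceil$. For fixed $y$ and uniform $J$, this has probability at most
$$\binom dq\Big(\frac{|H(y)|}m\Big)^q\le2^d\,(230400\,\eta\delta)^{d/20}\le(\eta\delta)^{d/40},$$
again because $\eta_0$ is small. A covering list therefore has at least $(1/\eta\delta)^{d/40}\ge2^{\Lambda/46080}\ge2^{c\Lambda}$ members. ∎

### 4.2 Short Partial Points (Proof of Theorem 1.5)

*Proof.* All parameters other than $n$ are fixed, and $o(1)$ refers to $n\to\infty$. Choose disjoint sets $A,B\subseteq[n]$ with $|B|=n/8$ and $\alpha=|A|/n\in[\varepsilon-49\gamma,\varepsilon-48\gamma]$. Let $Z$ be the set of strings that equal $1$ outside $B$.

Choose the point of each support $S$ independently. With probability $2\delta$ it is the all-ones string. Otherwise it is *noisy*: it equals $1$ on $S\cap A$ and is uniformly random on $S\setminus A$.

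For fixed $y$ and $z$, the densities of $C_\varepsilon(z)$ and of $C_\varepsilon(z)\setminus C_{\varepsilon-\gamma}(y)$ in $X$ are averages of $\binom nk\ge\binom n2$ independent indicators. By Lemma 2.1 and a union bound over the $4^n$ pairs, there is a table in which all these densities are within $n^{-1/4}$ of their expectations. Fix such a table. In computing the expectations we may draw the $k$ coordinates of a point independently, at the cost of a further error of at most $k^2/n$.

In this independent model, fix $z\in Z$ and $y\in\{-1,1\}^n$. Let $u_j$ and $v_j$ be the products of the $j$-th bit of a noisy point with the corresponding bits of $z$ and of $y$. The $k$ pairs $(u_j,v_j)$ are independent and identically distributed, and $\mathbb Eu_j=\alpha$. Write $\bar u,\bar v$ for the averages, and put $p=\Pr[\bar u\ge\varepsilon]$. This number does not depend on $z$.

**Claim 4.1.** *We have $p\ge\sqrt{\eta\delta}$. Moreover, if $y$ differs from $z$ on at least a quarter of $B$, then $\Pr[\bar u\ge\varepsilon\text{ and }\bar v<\varepsilon-\gamma]\ge p/4$.*

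We first finish the proof using the claim. By Markov's inequality, with probability at least $1/2$ at most a quarter of the $k$ coordinates fall in $B$. In that case an all-ones point has correlation at least $1/2$ with $z$. Since a point is noisy with probability $1-2\delta\ge1/2$,
$$\delta+\frac p2-o(1)\le\frac{|C_\varepsilon(z)|}{|X|}\le2\delta+p+o(1).$$
So every $z\in Z$ is a $(\delta,\varepsilon)$-center. If $y$ covers $z$, the density of $C_\varepsilon(z)\setminus C_{\varepsilon-\gamma}(y)$ is at most
$$\eta(2\delta+p)+o(1)\le\big(2\sqrt{\eta\delta}+\eta\big)p+o(1)\le\frac p{10}+o(1).$$
If $y$ differs from $z$ on at least a quarter of $B$, the claim shows that this density is at least $p/8-o(1)$.

For large $n$, then, $y$ covers only those $z\in Z$ that differ from it on less than a quarter of $B$. By Lemma 2.1 these form at most an $e^{-|B|/8}=e^{-n/64}$ fraction of $Z$. ∎

*Proof of Claim 4.1.* Let $Q$ be the distribution of $k$ independent signs of mean $\varepsilon+\gamma$. Since $\gamma^2k\ge2$, Lemma 2.1 gives $Q(\bar u\ge\varepsilon)\ge1/2$. Applying Cauchy–Schwarz to the likelihood ratio of $Q$ with respect to the true distribution,
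$$\frac14\le p\,\Big(1+\frac{(\varepsilon+\gamma-\alpha)^2}{1-\alpha^2}\Big)^k\le p\,e^{4000\gamma^2k}.$$
Thus $p\ge e^{-4001\gamma^2k}\ge\sqrt{\eta\delta}$, where the last step uses $k\le c\Lambda$.

Next we show that $\bar u$ rarely overshoots $\varepsilon$. Let $K$ be the number of $j$ with $u_j=1$. For every integer $l$ with $(1+\varepsilon)k/2\le l\le k$,
$$\frac{\Pr[K=l+1]}{\Pr[K=l]}=\frac{k-l}{l+1}\cdot\frac{1+\alpha}{1-\alpha}\le\frac{1-\varepsilon}{1-\alpha}\le1-48\gamma.$$
Shifting $K$ down by $\lfloor1/\gamma\rfloor\le\gamma k/2$ gives
$$\Pr[\bar u>\varepsilon+\gamma]\le(1-48\gamma)^{\lfloor1/\gamma\rfloor}\,p\le p/2.$$
So $\bar u\in[\varepsilon,\varepsilon+\gamma]$ with probability at least $p/2$.

Now let $y$ differ from $z$ on at least a quarter of $B$. We may assume that $y=1$ on $A$, since this change can only increase $\bar v$. Then $\mathbb Ev_j=\alpha$ and $\mathbb Eu_jv_j=\langle y,z\rangle\le15/16$. As $u_j$ takes only two values, $\mathbb E[v_j\mid u_j]$ is an affine function of $u_j$, namely
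$$\mathbb E[v_j\mid u_j]=u_j-\kappa(u_j-\alpha),\qquad\kappa=\frac{1-\langle y,z\rangle}{1-\alpha^2}\ge\frac1{16}.$$
Condition on values $u_1,\dots,u_k$ with $\bar u\in[\varepsilon,\varepsilon+\gamma]$. The $v_j$ remain independent, and the conditional mean of $\bar v$ is at most $\varepsilon+\gamma-48\gamma/16=\varepsilon-2\gamma$. By Lemma 2.1, $\bar v<\varepsilon-\gamma$ with conditional probability at least $1-e^{-\gamma^2k/2}\ge1/2$. This gives the bound $p/4$. ∎
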